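# Consistency of Maximum Likelihood for Gaussian Processes with Holomorphic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) models are often built by adding and multiplying squared exponential, rational quadratic, and periodic kernels. Their parameters are fitted by maximum likelihood and then given a scientific meaning. It is known which of these parameters are identifiable from one realization on a bounded domain, but consistency of the maximum likelihood estimator (MLE) has been established only for the squared exponential kernel. In this paper, we settle the question for compact holomorphic families with a nugget and mildly regular spectral densities. The MLE is consistent for every continuous identifiable function of the parameters when the domain has dimension at least two, and also in dimension one when the kernels are entire. In dimension one the general statement is false, and we construct an identifiable family whose MLE is inconsistent. A finer analysis shows that this failure never occurs for sums of products of the standard kernels with continuous spectrum. In particular, the MLEs of all twelve parameters of the Mauna Loa $CO_2$ kernel are consistent. Both the positive and the negative results come from a competition between information and overfitting on the scale $\log\log n$.

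## 1 Introduction

Gaussian processes owe much of their popularity to kernels that can be assembled from parts, each describing one feature of the data (Duvenaud et al., 2013; Wilson and Adams, 2013). The best-known example is the model of Rasmussen and Williams (2006) for the Mauna Loa $CO_2$ record. With the period left free, it consists of white noise of variance $\theta_{11}^2$ and the kernel

$$
K_\theta(x)=\theta_1^2e^{-\frac{x^2}{2\theta_2^2}}+\theta_3^2e^{-\frac{x^2}{2\theta_4^2}-\frac{2\sin^2(\pi x/\gamma)}{\theta_5^2}}+\theta_6^2\Big(1+\frac{x^2}{2\theta_8\theta_7^2}\Big)^{-\theta_8}+\theta_9^2e^{-\frac{x^2}{2\theta_{10}^2}}. \tag{1}
$$

The fitted parameters are read as the sizes and time scales of a trend, a seasonal cycle, irregular variation, and correlated noise.

Qaqish and Li (2025) determined the identifiable parameters of stationary kernels holomorphic near zero, including (1). What a practitioner interprets, however, is the maximizer of a multimodal likelihood. Whether that maximizer approaches the truth is the first open problem listed in their paper.

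For finitely smooth kernels much is known (Zhang, 2004; Kaufman and Shaby, 2013). Castruccio (2026) gives a general efficiency theory, which excludes spectral densities that decay faster than every power. For holomorphic kernels, the results we know of concern the squared exponential kernel alone. Loh and Lam (2000) treated a sieve MLE on a lattice. Qaqish, Banerjee, and Li (2026), the closest work to ours, proved consistency, asymptotic normality, and minimax rates for one such kernel with a nugget. None of these results covers a rational quadratic kernel or a sum of two squared exponential kernels.

This paper gives a theory that needs no formula for the kernel. It rests on two estimates for $n$ noisy observations in dimension $p$. First, the MLE lies within Bhattacharyya distance $O_P(\log\log n)$ of the truth. Second, two different kernels are at distance at least a constant times $(\log\log n)^p$. Information therefore wins when $p\ge2$. When $p=1$ the orders agree, and we show that either side can win. Equation (1) belongs to this critical case. For it, and for kernels built in the same way, we lower the first estimate to $O_P(\log\log\log n)$.

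Section 2 introduces the model and the classes of kernels. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in Appendix A.

## 2 Background

This section fixes the setting and recalls what is known about identifiability.

### 2.1 Gaussian process

Let $Z$ be a centered stationary GP on $\mathbb R^p$ with kernel $K_\theta$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$. We observe

$$
Y_j=Z(x_j)+\varepsilon_j,\qquad x_1,\dots,x_n\in\Omega=[0,T]^p,
$$

with independent $N(0,\tau_\theta^2)$ errors. The locations may change with $n$. We assume throughout that, for some $c_0>0$ and all large $n$, every cube in $\Omega$ of side $r\ge n^{-c_0}$ contains at least $c_0nr^p$ locations. Grids and jittered grids qualify. So do, almost surely, independent draws from a density bounded below.

Write $\Sigma_\theta$ for the covariance matrix of $Y$, $l_n$ for the log-likelihood, $\widehat\theta_n$ for any measurable maximizer of $l_n$ over $\Theta$, and $\theta_0$ for the true parameter.

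**Definition 1** (Bhattacharyya distance). *If $\pi,\pi'$ are the densities of $N(0,\Sigma)$ and $N(0,\Sigma')$, and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $\Sigma'^{-1}\Sigma$, then*

$$
B(\Sigma,\Sigma')=-\log\int\sqrt{\pi\pi'}=\tfrac12\sum_i\log\cosh\big(\tfrac12\log\lambda_i\big).
$$

*We put $B_n(\theta,\theta')=B(\Sigma_\theta,\Sigma_{\theta'})$.*

### 2.2 Kernels

**Definition 2** (Regular holomorphic family). *A family is regular holomorphic if the following hold.*

1. *$K_\theta(x)$ and $\tau_\theta^2>0$ extend holomorphically in $(\theta,x)$ to a neighborhood of $\Theta\times[-T,T]^p$ in $\mathbb C^{d+p}$.*
2. *$K_\theta(x)=\int e^{i\omega^\top x}f_\theta(\omega)\,d\omega$, and $\theta\mapsto f_\theta$ is continuous into $L^1$.*
3. *For some $\kappa>0$, $\int_Qf_\theta\le R^\kappa\operatorname{ess\,inf}_Qf_\theta$ for all $\theta$, all $R\ge2$, and all cubes $Q\subset[-R,R]^p$ of side at most $R^{-\kappa}$.*

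*It is entire if the extension exists on a neighborhood of $\Theta\times\mathbb C^p$.*

Condition 3 holds whenever $|\nabla\log f_\theta|$ is bounded by a fixed polynomial, and it also permits integrable poles.

Table 1: Base kernels. Here $D$ is positive definite, $\alpha,\ell>0$, and $s\in\mathbb R^p$.

| Name | $K(x)$ |
|---|---|
| SE | $\exp(-x^\top Dx/2)$ |
| RQ | $(1+x^\top Dx/(2\alpha))^{-\alpha}$ |
| Per | $\exp(-2\sin^2(s^\top x/2)/\ell^2)$ |
| Cosine | $\cos(s^\top x)$ |

**Definition 3** (Composite family). *A composite kernel is a finite sum, with positive weights, of finite products of kernels from Table 1, each product having at least one SE or RQ factor. In a composite family, the weights, the parameters of the factors, and $\tau^2>0$ range over any compact set of permitted values.*

The requirement on the factors says exactly that the spectrum has no atoms. Parameters may be fixed or shared between factors.

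### 2.3 Identifiability

A function of $\theta$ is identifiable if it agrees on any two parameters whose GP laws on $\Omega$ are equivalent. By Theorem 3.4 of Qaqish and Li (2025), two stationary kernels holomorphic near zero give equivalent laws exactly when their spectral measures $F_1,F_2$ have the same continuous part and their atoms satisfy

$$
F_1(\{\omega\})\asymp F_2(\{\omega\}),\qquad\sum_{\omega:F_1(\{\omega\})>0}\Big(1-\frac{F_2(\{\omega\})}{F_1(\{\omega\})}\Big)^2<\infty. \tag{2}
$$

The nugget is always identifiable (Stein, 1999). In a regular holomorphic family, the parameters equivalent to $\theta_0$ therefore form the set $\Theta_0=\{\theta:K_\theta=K_{\theta_0},\ \tau_\theta^2=\tau_{\theta_0}^2\}$.

**Definition 4** (Consistency). *The MLE is consistent if $\operatorname{dist}(\widehat\theta_n,\Theta_0)\to0$ in probability for every $\theta_0\in\Theta$.*

In that case $g(\widehat\theta_n)\to g(\theta_0)$ in probability for every continuous identifiable function $g$.

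## 3 Theory

We start with the kernels used in practice and then turn to general families.

**Theorem 3.1.** *For every composite family, in every dimension, the MLE is consistent. If $p=1$ and an RQ factor is present, then $B_n(\widehat\theta_n,\theta_0)=O_P(\log\log\log n)$.*

This covers the RQ and damped periodic kernels, automatic relevance determination, sums of SE kernels, and spectral mixtures. The true parameter may lie on the boundary of $\Theta$, and components may coincide. For Equation (1) we also obtain a nearly sharp rate. Let $\|K\|_T=\sup_{x\in[-T,T]^p}|K(x)|$.

**Theorem 3.2.** *Let the twelve parameters of the Mauna Loa model range over a compact set of positive values with $\theta_{10}<\theta_2$. Then $\widehat\theta_n\to\theta_0$ in probability. If $\theta_8>1/2$ on $\Theta$, then*

$$
\|K_{\widehat\theta_n}-K_{\theta_0}\|_T=O_P\left(\sqrt{\frac{\log\log\log n}{\log\log n}}\right).
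$$

*No estimator of $K_\theta(0)$, or of the trend variance $\theta_1^2$, has error $o_P((\log\log n)^{-1/2})$ uniformly on an open subset of $\Theta$.*

The general theory begins with a bound on the whole likelihood surface.

**Theorem 3.3.** *For every regular holomorphic family there is a constant $C$ with the following property. For all large $n$, all $\theta_0$, and all $r\ge C\log\log n$, with probability at least $1-2e^{-r/8}$,*

$$
l_n(\theta)-l_n(\theta_0)\le-\tfrac14B_n(\theta,\theta_0)\quad\text{for every $\theta$ with }B_n(\theta,\theta_0)\ge r.
$$

A union bound over a fine parameter grid gives $\log n$ in place of $\log\log n$, which is far more than the information that the data carry about $\theta_1$ in (1).

The improvement has two sources. Analyticity makes $\Sigma_\theta$ nearly a polynomial of degree $O(\log n)$ in $\theta$, and the values of a polynomial map can be counted by sign patterns. That count is effective only if a few extreme eigenvalues of $\Sigma_{\theta_0}^{-1}\Sigma_\theta$ cannot dominate the likelihood. We show that stationarity rules this out: differentiating an extreme direction produces as many more as we need.

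Comparing Theorem 3.3 with a lower bound on $B_n$ gives the main result.

**Theorem 3.4.** *For every regular holomorphic family with $p\ge2$, the MLE is consistent. The same holds for $p=1$ if the family is entire.*

The exception in dimension one cannot be removed.

**Theorem 3.5.** *Let $p=1$, and fix the sequence of designs and a known $\tau^2>0$. There is an identifiable regular holomorphic family with $\Theta=[0,1]$ and $K_0(x)=(1+x^2)^{-1}$ such that*

$$
\limsup_{n\to\infty}P_0\big(\widehat\theta_n>\tfrac12\big)=1,
$$

*although $\theta$ has a consistent estimator. In this family, $B_n(\widehat\theta_n,0)$ is not $o_P(\log\log n)$.*

Thus the order in Theorem 3.3 is sharp, and in dimension one Theorem 3.1 must use more than holomorphy. Finally, some restriction on the spectrum is needed in every dimension.

**Theorem 3.6.** *For every $p$ there is an identifiable family of periodic kernels, entire jointly in $(\theta,x)$ and with $\Theta=[0,\frac12]$, for which no estimator of $\theta$ is consistent.*

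Several ideas in the proofs are borrowed. Controlling an MLE by affinities and entropy goes back to Le Cam (1973) and Wong and Shen (1995). Covering a smooth image through its Taylor polynomials is Yomdin's method (Yomdin and Comte, 2004). Our information bound is a quantitative, noisy version of the continuation argument of Qaqish and Li (2025), and it uses the classical stability estimates discussed by Demanet and Townsend (2019) and Trefethen (2020). Qaqish, Banerjee, and Li (2026) also recover high derivatives from noisy data. The gap between pairwise orthogonality and consistent estimation is known in other settings (Skorokhod, 1974; Mauldin et al., 1983).

## 4 Discussion

For sums of products of the standard kernels with continuous spectrum, maximum likelihood recovers everything that is identifiable. The convergence can be very slow, whatever the estimator: $\log\log n$ rises only from about $1.8$ to $2.6$ as $n$ goes from $500$ to $10^6$. This may help explain why some estimates in the simulations of Qaqish and Li (2025) did not tighten with $n$.

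Several questions remain open. We prove no limit distribution, and for a single SE kernel Qaqish, Banerjee, and Li (2026) obtain more precise conclusions under a weaker design condition. Our proofs need a positive nugget, and they concern the global maximizer rather than the output of a local search. Lastly, Theorem 3.6 excludes a general theorem for spectra with atoms, but it does not decide particular cases such as an undamped periodic summand.

## References

Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.

Duvenaud, D., Lloyd, J., Grosse, R., Tenenbaum, J., and Ghahramani, Z. (2013). Structure discovery in nonparametric regression through compositional kernel search. *ICML*.

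Kaufman, C. and Shaby, B. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* 100.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Loh, W.-L. and Lam, T.-K. (2000). Estimating structured correlation matrices in smooth Gaussian random field models. *Ann. Statist.* 28.

Mauldin, R. D., Preiss, D., and von Weizsäcker, H. (1983). Orthogonal transition kernels. *Ann. Probab.* 11.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Qaqish, A. and Li, D. (2025). Identifiability for Gaussian processes with holomorphic kernels. *ICLR*.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

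Skorokhod, A. V. (1974). A remark on consistent estimates of a Gaussian distribution. *Theory Probab. Appl.* 19.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Wilson, A. G. and Adams, R. P. (2013). Gaussian process kernels for pattern discovery and extrapolation. *ICML*.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.

## Appendix

## A Proofs

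We first prove the general Theorems 3.3 and 3.4, since the results on composite kernels depend on them.

### A.1 Notation and preliminary bounds

Put $N=\log n$ and $L=\log N$. All assertions are for large $n$. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\theta$. We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order.

Let $G[\varphi]$ be the matrix with entries $\int e^{i\omega^\top(x_j-x_l)}\varphi(\omega)\,d\omega$, so that $\Sigma_\theta=G[f_\theta]+\tau_\theta^2I$. For $v\in\mathbb C^n$ put

$$
u_v(\omega)=\sum_jv_je^{i\omega^\top x_j},\qquad\|v\|_\theta^2=v^*\Sigma_\theta v=\int|u_v|^2f_\theta+\tau_\theta^2|v|^2.
$$

In the notation of Definition 1, $\delta(\Sigma,\Sigma')=(\sum_i\log^2\lambda_i)^{1/2}$ is a metric (Bhatia, 2007, Chapter 6). Since $\log\cosh y\ge c\min(y^2,|y|)$ and $|\lambda-1|\le\max(\lambda,1)|\log\lambda|$,

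$$
\delta\le C(1+B),\qquad\|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_F\le\max(\lambda_1,1)\,\delta. \tag{3}
$$

For a symmetric matrix $E$, write $\langle E\rangle=\xi^\top E\xi-\operatorname{tr}E$. Twice the log-likelihood ratio of $N(0,I+E)$ to $N(0,I)$ at $\xi$ is the middle term below. If $\|E\|_{op}\le1/2$, then

$$
\langle E\rangle-2|E\xi|^2\le-\log\det(I+E)+\xi^\top\big(I-(I+E)^{-1}\big)\xi\le\langle E\rangle+\|E\|_F^2. \tag{4}
$$

Call $b>0$ *admissible* if $\sup_\theta\int e^{2b|\omega|_1}f_\theta<\infty$. Cauchy's estimates on a disc of radius $\rho$ give $\int\omega_j^{2k}f_\theta\le C(2k)!\rho^{-2k}$. Hence every regular holomorphic family has an admissible $b$, and in an entire family every $b$ is admissible.

For $g$ bounded and holomorphic on the tube $\{z:\max_j|\operatorname{Im}z_j|<b\}$, let $\|g\|_b$ be its supremum norm there, and let $|g|_n=(\sum_j|g(x_j)|^2)^{1/2}$.

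**Lemma A.1.** *Fix an admissible $b$ and an integer $k$. For all such $g$:*

*(i) $\sup_\Omega|\partial_1^jg|\le N^Cn^{-1/2}|g|_n+n^{-4}\|g\|_b$ for $0\le j\le k$.*

*(ii) $|g(x)|\le e^{-c\sqrt N}(|g|_n+\|g\|_b)$ for real $x$ with $|x|_\infty\le bL/(10p)$.*

*(iii) If $p=1$, then $|g^{(j)}(0)|\le\eta_j(|g|_n+\|g\|_b)$ for all $j\ge0$, where $\eta_j=j!(2/b)^jn^{-c}$.*

*Moreover, for all $\theta,\theta'$,*

$$
\operatorname{tr}(\Sigma_\theta^{-1}G[f_\theta])\le N^C,\qquad|\tau_\theta^2-\tau_{\theta'}^2|\le C\sqrt{(1+B_n(\theta,\theta'))/n}. \tag{5}
$$

*Proof.* Truncating the Chebyshev expansion of $g$ gives a polynomial $P$ of degree at most $CN$ with $|\partial_1^j(g-P)|\le n^{-5}\|g\|_b$ on $\Omega$ for $j\le k$. By Markov's inequality, differentiation multiplies $\sup_\Omega|P|$ by at most $CN^2$. In particular, $|P|\ge\frac12\sup_\Omega|P|$ on a subcube of side $cN^{-2}$. That subcube contains at least $nN^{-C}$ locations, so $\sup_\Omega|P|\le N^Cn^{-1/2}|P|_n$. This proves (i).

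Normalize $|g|_n+\|g\|_b=1$, so that $|g|\le n^{-1/3}$ on $\Omega$. Let $h$ be the harmonic measure of the slit $[0,T]$ in the strip $|\operatorname{Im}z|<b$. Harnack's inequality, on discs of radius $b/2$ with steps $b/4$, gives $h(z)\ge ce^{-5|\operatorname{Re}z|/b}$ for $|\operatorname{Im}z|\le b/2$. The two-constants theorem, applied to one coordinate at a time, gives

$$
|g(z)|\le\exp\big(-\tfrac13N\,h(z_1)\cdots h(z_p)\big).
$$

This proves (ii). Cauchy's formula on $|z|=b/2$ proves (iii).

The vectors $v$ with $\sum_jv_jP(x_j)=0$ for all $P$ of degree at most $CN$ form a subspace of codimension at most $N^C$. On it, $|u_v(\omega)|\le n^{-9/2}e^{b|\omega|_1}|v|$, so $v^*G[f_\theta]v\le n^{-8}|v|^2$ for every $\theta$. This gives the trace bound. By the min-max principle, it also places at least $n/2$ eigenvalues of $\Sigma_{\theta'}^{-1}\Sigma_\theta$ within $Cn^{-8}$ of $\tau_\theta^2/\tau_{\theta'}^2$, which gives the second bound. $\square$

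We turn these inequalities into linear estimators by duality. Suppose a linear functional satisfies $|\Lambda g|\le\eta|g|_n+\eta'\|g\|_b$. Extend it by the Hahn–Banach theorem from the pairs $((g(x_j))_j,g)$ to $\mathbb C^n\oplus H^\infty$. This yields $v\in\mathbb C^n$ with

$$
|v|\le\eta,\qquad|\Lambda(e^{i\omega^\top\cdot})-u_v(\omega)|\le\eta'e^{b|\omega|_1}\quad\text{for all }\omega. \tag{6}
$$

In particular, when $p=1$, part (iii) provides vectors $d_j$ with

$$
|d_j|\le\eta_j,\qquad|u_{d_j}(\omega)-\omega^j|\le\eta_je^{b|\omega|}. \tag{7}
$$

### A.2 Proof of Theorem 3.3

The first lemma shows that an extreme eigenvalue never occurs alone.

**Lemma A.2.** *For each fixed $k$ there is $C$ such that, for all $\theta,\theta'$, every eigenvalue $\lambda$ of $\Sigma_{\theta'}^{-1}\Sigma_\theta$ satisfies $|\log\lambda|\le4B_n(\theta,\theta')/k+CL$.*

*Proof.* By symmetry it suffices to bound $\log\lambda_1$ from above. Choose $v$ with $\|v\|_{\theta'}=1$ and $\|v\|_\theta^2=\lambda_1$, and put $u=u_v$. Then $|v|\le C$ and $|u|\le C\sqrt n$.

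For $j<k$, apply Lemma A.1(i) and (6) to the functional $g\mapsto\sum_lv_l(-i\partial_1)^jg(x_l)$, and take linear combinations. We obtain a linear map $q\mapsto v(q)$ on the polynomials $q(\omega_1)=\sum_{j<k}q_j\omega_1^j$ such that, when $\sum_j|q_j|=1$,

$$
|v(q)|\le N^C,\qquad|u_{v(q)}-qu|\le n^{-3}e^{b|\omega|_1}.
$$

Choose $R=CN$ so that the integral of $e^{b|\omega|_1}f$ outside $[-R,R]^p$ is at most $n^{-5}$ for every density $f$ in the family. Since $|q|\le R^k$ inside this cube, $\|v(q)\|_{\theta'}\le N^C$.

For a lower bound under $\theta$, tile $[-R,R]^p$ by cubes $Q$ with side between $R^{-\kappa}/2$ and $R^{-\kappa}$. On each $Q$, the function $u$ is within $n^{-2}$ of a Taylor polynomial $P$ of degree at most $CN$. By Markov's inequality, $|P|\ge\frac12\sup_Q|P|$ on a subcube $Q'$ of side at least $N^{-C}$. Also $\int_{Q'}|q|^2\ge N^{-C}$, by rescaling $Q'$ and using the equivalence of norms on polynomials of degree less than $k$. Condition 3 now gives

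$$
\int_Q|qP|^2f_\theta\ge N^{-C}\sup_Q|P|^2\operatorname*{ess\,inf}_Qf_\theta\ge N^{-C'}\int_Q|P|^2f_\theta.
$$

Replacing $P$ by $u$ and summing over $Q$ yields $\int|qu|^2f_\theta\ge N^{-C}\int|u|^2f_\theta-n^{-1}$. Since $\int|u|^2f_\theta\ge\lambda_1-C$, we conclude that

$$
\|v(q)\|_\theta^2\ge N^{-C}\lambda_1-1.
$$

Thus either $\lambda_1\le2N^C$, or $q\mapsto v(q)$ is injective and the min-max principle gives $\lambda_k\ge N^{-C'}\lambda_1$. Finally, Definition 1 gives $\log\lambda_k\le4B_n/k+2\log2$. $\square$

The second lemma has no dependence on the size of the matrices. We use the theorem of Warren (1968), in the form of Pollack and Roy (1993): for $s\ge d$, a list of $s$ real polynomials of degree at most $m$ in $d$ variables takes at most $(Cms/d)^d$ sign vectors in $\{-,0,+\}^s$.

**Lemma A.3.** *Let $H\ge2$, and let $\Sigma_*,\Sigma_0$ be positive definite. Let $\Sigma(t)$ be holomorphic near the polydisc $\{\max_j|t_j|\le2\}\subset\mathbb C^d$, and suppose that $A(t)=\Sigma_*^{-1/2}\Sigma(t)\Sigma_*^{-1/2}$ satisfies $\|A(t)-I\|_F\le e^H$ on it. Let $S\subset[-1,1]^d$ be a set on which $\Sigma(t)$ is real symmetric and*

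$$
A(t)\succeq H^{-1}I,\qquad\|A(t)-I\|_F\le H,\qquad B(\Sigma(t),\Sigma_0)\ge r>0.
$$

*Let $\pi_t$ be the density of $N(0,\Sigma(t))$, and let $P=N(0,\Sigma_0)$ have density $\pi$. Then, with $C_d$ depending only on $d$,*

$$
P\Big(\sup_{t\in S}\pi_t\ge e^{-r/2}\pi\Big)\le H^{C_d}e^{-r/4}.
$$

*Proof.* Write $A(t)-I=\sum_\nu A_\nu t^\nu$, where $\|A_\nu\|_F\le e^H2^{-|\nu|}$. Replace each $A_\nu$ by its real symmetric part, which changes nothing on $S$. Choose $m\le C_dH$ with $\sum_{|\nu|>m}\|A_\nu\|_F\le1/(32H)$.

The $A_\nu$ with $|\nu|\le m$ lie in a space of symmetric matrices with an orthonormal basis $E_1,\dots,E_M$, where $1\le M\le(m+1)^d$. The truncated series equals $\sum_jP_j(t)E_j$, with $\deg P_j\le m$ and $|P_j|\le H+1$ on $S$. Put $\epsilon=1/(16HM)$, and divide $S$ into cells according to the values of $\lfloor P_j(t)/\epsilon\rfloor$, $j\le M$. A cell is determined by the signs of the polynomials $P_j-i\epsilon$ with $|i|\le1+(H+1)/\epsilon$. Hence there are at most $H^{C_d}$ cells.

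Fix a cell and a point $t'$ in it. For $t$ in the cell, $|P_j(t)-P_j(t')|\le\epsilon$ and $|t^\nu-t'^\nu|\le2$. Since $M\epsilon+2/(32H)=1/(8H)$ and $A(t')\succeq H^{-1}I$, we can write

$$
A(t')^{-1/2}A(t)A(t')^{-1/2}=I+\sum_ja_j(t)F_j.
$$

Here the $F_j$ are fixed symmetric matrices with $\|F_j\|_F\le1/8$, and $|a_j(t)|\le w_j$ for fixed weights summing to one.

Let $U$ be the supremum of $\pi_t/\pi_{t'}$ over the cell. By (4) and convexity, $U^2\le e^{1/64}\sum_jw_je^{|\langle F_j\rangle|}$, where $\xi$ is standard normal under $\pi_{t'}$. Since $\mathbb Ee^{\pm\langle F_j\rangle}\le e^{2\|F_j\|_F^2}$, we get $\mathbb E_{t'}U^2\le3$.

Suppose $U\pi_{t'}\ge e^{-r/2}\pi$. One possibility is $\pi_{t'}\ge e^{-3r/2}\pi$, which has $P$-probability at most $e^{3r/4}\int\sqrt{\pi_{t'}\pi}\le e^{-r/4}$. Otherwise $U>e^r$, and this part of the event has probability at most $e^{r/2}\mathbb E_{t'}[U;U>e^r]\le3e^{-r/2}$. Summing over the cells proves the lemma. $\square$

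*Proof of Theorem 3.3.* Cover $\Theta$ by finitely many cubes whose doubled complex polydiscs lie in the domain of holomorphy. Take $\Sigma_*=\Sigma_0=\Sigma_{\theta_0}$. The entries of $\Sigma_\theta$ are bounded on each polydisc, so $\|A-I\|_F\le Cn$ there.

Fix $k\ge128C_d$, and consider the shell $r\le B_n(\theta,\theta_0)<2r$. By Lemma A.2 and (3), Lemma A.3 applies to its intersection with each cube, with

$$
H=(1+r)e^{8r/k}N^C.
$$

Thus $l_n(\theta)-l_n(\theta_0)<-r/2$ throughout the shell, except with probability $C(1+r)^{C_d}N^Ce^{-3r/16}$. This is at most $e^{-r/8}$ once $r\ge CL$. Sum over the shells starting at $r,2r,4r,\dots$. $\square$

### A.3 Proof of Theorem 3.4

Let $\epsilon(M)=\sup_\theta\int\big(f_\theta-M(1+|\omega|)^{-p-1}\big)_+d\omega$. By Condition 2 and Dini's theorem, $\epsilon(M)\to0$ as $M\to\infty$.

**Lemma A.4.** *There is $C_p$, depending only on $p$, such that for every admissible $b$, all large $n$, all $M\ge1$, and all $\theta$,*

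$$
\|K_\theta-K_{\theta_0}\|_T\le C_pM\sqrt{\frac{B_n(\theta,\theta_0)}{(bL)^p}}+C_p\epsilon(M)+e^{-c\sqrt N}.
$$

*Proof.* Fix $h\in[-T,T]^p$. Let $W$ be the vector of the variables $Z(x)+Z(x+h)$, where $x\in\mathbb Z^p$ and $|x|_\infty\le bL/(20p)$. Its length $m$ is at least $(bL/(20p))^p$. By Lemma A.1(ii) and (6), there is a real matrix $V$ such that every coordinate of $VY-W$ has mean square at most $\eta^2=e^{-c\sqrt N}$, under every parameter.

The periodization of $(1+|\omega|)^{-p-1}$ is bounded. By Parseval's identity, $\operatorname{Cov}_\theta(W)$ is therefore at most $C_pMI$ plus a positive semidefinite matrix of trace at most $4m\epsilon(M)$. With $\Sigma=\Sigma_\theta+\Sigma_{\theta_0}$, it follows that

$$
V\Sigma V^\top\preceq C_pMI+R,\qquad R\succeq0,\qquad\operatorname{tr}R\le m(16\epsilon(M)+4\eta^2).
$$

The matrix $\Delta=\Sigma^{-1/2}(\Sigma_\theta-\Sigma_{\theta_0})\Sigma^{-1/2}$ has eigenvalues $\tanh(\frac12\log\lambda_i)$. Since $\log\cosh y\ge\frac12\tanh^2y$, we have $\|\Delta\|_{op}\le1$ and $\|\Delta\|_F^2\le4B_n$. Von Neumann's trace inequality gives

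$$
\big|\operatorname{tr}V(\Sigma_\theta-\Sigma_{\theta_0})V^\top\big|=\big|\operatorname{tr}\big(\Delta\,\Sigma^{1/2}V^\top V\Sigma^{1/2}\big)\big|\le2C_pM\sqrt{mB_n}+\operatorname{tr}R.
$$

On the other hand, $m^{-1}\operatorname{tr}V\Sigma_\theta V^\top=2K_\theta(0)+2K_\theta(h)+O(\eta)$. Use this first with $h=0$ and then with general $h$. $\square$

*Proof of Theorem 3.4.* By Theorem 3.3, $B_n(\widehat\theta_n,\theta_0)\le C_1L$ with probability tending to one. On this event the nugget error tends to zero by (5).

If $p\ge2$, Lemma A.4 bounds the kernel error by $C_p\epsilon(M)+o(1)$ for every $M$. If $p=1$ and the family is entire, the bound is $C_pM\sqrt{C_1/b}+C_p\epsilon(M)+o(1)$. The constant $C_1$ is already fixed, so we may choose first $M$ and then $b$ large.

In both cases $\|K_\theta-K_{\theta_0}\|_T+|\tau_\theta^2-\tau_{\theta_0}^2|$ tends to zero in probability at $\theta=\widehat\theta_n$. This function is continuous, and it vanishes exactly on $\Theta_0$ because the kernels are real analytic on $\mathbb R^p$. Compactness of $\Theta$ finishes the proof. $\square$

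### A.4 Proofs of Theorems 3.1 and 3.2

**Lemma A.5.** *A composite family is regular holomorphic. It is entire if it has no RQ factor.*

*Proof.* The holomorphy statements are clear from Table 1. Each product has spectral density $\rho*\mu$, where $\rho$ is the density of one SE or RQ factor and $\mu$ is the spectral probability measure of the other factors. As $\theta$ varies, $\rho$ is continuous in $L^1$ and $\mu$ is weakly continuous. This gives Condition 2. Condition 3 is preserved by sums, so we check it for one product.

After a linear change of variables, an RQ density is proportional to $|\omega|^{\alpha-p/2}\mathcal K_{\alpha-p/2}(|\omega|)$, where $\mathcal K$ is the modified Bessel function. It is radially decreasing and comparable to $|\omega|^{\alpha-(p+1)/2}e^{-|\omega|}$ for $|\omega|\ge1$. Hence $\int_Q\rho\le C\inf_Q\rho$ for every cube of side at most one, and convolution preserves this inequality.

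Now let $\rho$ be Gaussian, and let $\omega,\omega'\in[-R,R]^p$ with $|\omega-\omega'|_\infty\le1/R$. By tightness, $(\rho*\mu)(\omega')\ge e^{-CR^2}$. For large $C'$, this exceeds the contribution of $|t|>C'R$ to $\int\rho(\omega-t)\mu(dt)$. For $|t|\le C'R$ we have $\rho(\omega-t)\le C\rho(\omega'-t)$. Thus $(\rho*\mu)(\omega)\le C(\rho*\mu)(\omega')$, which gives Condition 3. $\square$

In dimension one we need a holomorphic cutoff that the data cannot detect.

**Lemma A.6.** *Let $p=1$, $\beta>0$, and $w(\omega)=e^{-\beta|\omega|}$. There is a function $\chi$, holomorphic near the strip $|\operatorname{Im}z|\le\beta$, such that*

$$
|\chi-1|\le n^{-4}\ \text{ on }[-T,T],\qquad|\chi(z)|\le C\exp\big(-ce^{c|\operatorname{Re}z|}/N\big)\ \text{ on the strip}.
$$

*For all $v$,*

$$
|u_v|^2\le CL\,(|u_v|^2*w)+n^{-6}|v|^2. \tag{8}
$$

*If $f_{\theta_0}\ge cw$, then for every $\varphi\ge0$,*

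$$
\operatorname{tr}(\Sigma_{\theta_0}^{-1}G[\varphi])\le CL\int\varphi(\omega)e^{\beta|\omega|}d\omega. \tag{9}
$$

*Proof.* Put $\zeta=\pi z/(4\beta)$, $k=\lceil CN\rceil$, and

$$
\chi(z)=\exp\big(-k^{-1}\tanh^{2k}\zeta\,\cosh\zeta\big).
$$

The bound on $[-T,T]$ holds for large $C$. On the strip, $|\tanh\zeta|\le1$ and $|\cosh\zeta|\le\cosh(\operatorname{Re}\zeta)\le\sqrt2\operatorname{Re}\cosh\zeta$. If $\cosh(\operatorname{Re}\zeta)\le k$, the exponent has modulus at most one. Otherwise $|1-\tanh^{2k}\zeta|\le k|\cosh\zeta|^{-2}\le2/k$. In both cases $|\chi|\le e^2\exp(-\cosh(\operatorname{Re}\zeta)/(2k))$.

Write $\chi(x)=\int e^{itx}\widehat\chi(t)\,dt$. Plancherel's theorem on the lines $\operatorname{Im}z=\pm\beta/2$ gives $\int|\widehat\chi|^2/w\le CL$. The value $u_v(\omega)$ is within $n^{-7/2}|v|$ of

$$
\sum_jv_j\chi(x_j)e^{i\omega x_j}=\int\widehat\chi(t)u_v(\omega+t)\,dt,
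$$

so the Cauchy–Schwarz inequality gives (8).

Since $w(t-\omega)\le e^{\beta|\omega|}w(t)$, we get $|u_v(\omega)|^2\le CLe^{\beta|\omega|}\|v\|_{\theta_0}^2$ when $f_{\theta_0}\ge cw$. The trace in (9) equals $\int\varphi(\omega)\sup_v\big(|u_v(\omega)|^2/\|v\|_{\theta_0}^2\big)d\omega$, and (9) follows. $\square$

*Proof of Theorem 3.1.* By Lemma A.5 and Theorem 3.4, only the case $p=1$ with an RQ factor remains. It suffices to prove $B_n(\widehat\theta_n,\theta_0)=O_P(\log L)$, because Lemma A.4 and (5) then give consistency as before.

Write the RQ factors as $(1+x^2/a_i^2)^{-\alpha_i}$, and use $(a_i,\alpha_i)$ as their parameters. Let $a_0$ be the smallest $a_i$ at $\theta_0$. By Theorem 3.3, we may restrict attention to $S=\{\theta:B_n(\theta,\theta_0)\le C_1L\}$. By (3),

$$
N^{-C}\Sigma_{\theta_0}\preceq\Sigma_\theta\preceq N^C\Sigma_{\theta_0}\quad\text{on }S. \tag{10}
$$

We will cover $S$ by $L^C$ pieces to which Lemma A.3 applies with $H=L^3$.

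*Step 1: a simpler density.* Fix $\beta>1+\sup_\Theta\max_ia_i$, and let $w$ and $\chi$ be as in Lemma A.6. Put $g_i(\omega)=(1+|\omega|)^{\alpha_i-1}e^{-a_i|\omega|}$. For each product in $K_\theta$ that contains RQ factors, convolve the corresponding $g_i$. Let $\bar f_\theta$ be the sum of these convolutions. We claim that

$$
g_i\le C\bar f_\theta,\qquad\bar f_\theta\le Cf_\theta,\qquad f_\theta*w\le C\bar f_\theta. \tag{11}
$$

Any convolution $g$ of one or more $g_i$ satisfies $g(\omega+t)\le Ce^{(\beta-1/2)|t|}g(\omega)$. Hence $g*\mu\ge cg$ if $\mu$ has mass at least $c$ in a fixed bounded interval. Likewise $g*\mu\le Cg$ if $\int e^{(\beta-1/2)|t|}d\mu\le C$. The spectral measure of a product of SE, Per, and Cosine factors has both properties, since each of its exponential moments is bounded. The measure $g_i\,d\omega$ has the first property, and $w\,d\omega$ has the second.

The density $\rho_i$ of an RQ factor satisfies $cg_i\le\rho_i\le Cg_i+\rho_i1_{[-1,1]}$. The first two claims now follow. For the third, insert the upper bound for each $\rho_i$ into $f_\theta*w$ and expand. Terms containing some $g_i$ are at most $C\bar f_\theta$, and the other terms are at most $Cw\le C\bar f_\theta$.

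From (8) and (11),

$$
c\,(G[\bar f_\theta]+I)\preceq\Sigma_\theta\preceq CL\,(G[\bar f_\theta]+I). \tag{12}
$$

*Step 2: locating the singularities.* Let $m_j(\theta)=\int\omega^{2j}f_\theta$. By (11), $f_\theta\ge c(1+|\omega|)^{-1}e^{-a_i|\omega|}$, so $m_j(\theta)\ge c(2j)!\,j^{-1}a_i^{-2j}$ for every $i$. Cauchy's estimate on $|z|=a_0(1-1/j)$ gives $m_j(\theta_0)\le(2j)!\,j^Ca_0^{-2j}$.

Take $j=\lfloor c'N\rfloor$ with $c'$ small. Then $\eta_j^2=o(m_j(\theta))$ uniformly, and (7) gives $\|d_j\|_\theta^2=(1+o(1))m_j(\theta)$. By (10), $(a_0/a_i)^{2j}\le N^C$ on $S$. We can therefore choose $a_*=a_0-CL/N$ so that

$$
a_i-a_*\ge1/N\quad\text{for all $i$ and all }\theta\in S.
$$

Let $\psi_0(\omega)=e^{-a_*|\omega|}$. For large $C'$, its integral over $|\omega|>C'N$ is at most $n^{-3}$. For $|\omega|\le C'N$ we have $\psi_0\le N^Cf_{\theta_0}$. By (5) and (10),

$$
\operatorname{tr}(\Sigma_\theta^{-1}G[\psi_0])\le N^C\quad\text{on }S. \tag{13}
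$$

*Step 3: the pieces.* Replace each coordinate $a_i$ by $\log(a_i-a_*)$, and replace $\tau^2$ by $\sqrt n(\tau^2-\tau_{\theta_0}^2)/N$. Keep the other coordinates. By Step 2 and (5), all coordinates are $O(L)$ on $S$. Hence $S$ is covered by $L^C$ cubes of half-side $1/L$ centered in $S$.

Let $\theta,\theta'\in S$ lie in one cube, and mark the quantities belonging to $\theta'$ by a prime. Put $\psi=\psi_0e^{-|\omega|/(2N)}$ and $y=(a_i-a_*)|\omega|$. Then $|\omega|\le Ny$, so

$$
g_i\le(1+Ny)^Ce^{-y/2}\psi\le N^{C'}\psi.
$$

Given $A>0$, choose $A'$ so that the middle expression is at most $N^{-A}\psi$ when $y>A'L$. When $y\le A'L$, both $|a_i-a_i'||\omega|$ and $|\alpha_i-\alpha_i'|\log(1+|\omega|)$ are bounded. Thus $g_i\le C_Ag_i'+N^{-A}\psi$ everywhere.

A convolution of $m$ copies of $\psi$ is at most $(4N)^{m-1}\psi_0$. Expanding the convolutions gives

$$
\bar f_\theta\le C_A\big(\bar f_{\theta'}+N^{C-A}\psi_0\big),
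$$

where the exponent $C$ does not depend on $A$. For large $A$, (12) and (13) yield $\Sigma_\theta\preceq CL\,\Sigma_{\theta'}$, and the same holds with $\theta,\theta'$ exchanged.

Let $\Sigma_*$ be the covariance at the center of the cube, and put $A_\theta=\Sigma_*^{-1/2}\Sigma_\theta\Sigma_*^{-1/2}$. The triangle inequality through $\Sigma_{\theta_0}$ gives $\delta(\Sigma_\theta,\Sigma_*)\le CL$. By (3), on the part of $S$ in this cube,

$$
A_\theta\succeq(CL)^{-1}I,\qquad\|A_\theta-I\|_F\le CL^2. \tag{14}
$$

*Step 4: complex parameters.* Let the new coordinates range over the complex polydisc of radius $2/L$ about the center, and let $|\operatorname{Im}z|\le a_*$. An RQ factor equals $a_i^{2\alpha_i}(a_i+iz)^{-\alpha_i}(a_i-iz)^{-\alpha_i}$, and $\operatorname{Re}(a_i\pm iz)\ge c/N$. It is therefore holomorphic and bounded by $N^C$. The SE factors are bounded. For the Per and Cosine factors, $|\operatorname{Im}(sz)|\le C+2|\operatorname{Re}z|/L$. Hence

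$$
|K_\theta(z)|\le N^C\exp\big(Ce^{2|\operatorname{Re}z|/L}\big).
$$

For large $C'$, the decay of $\chi$ dominates this growth on $|\operatorname{Re}z|>C'L$. On the remaining range, $|K_\theta\chi|\le N^C$. So $|K_\theta\chi|$ has integral at most $N^C$ along each horizontal line in the strip.

Shifting the contour gives $K_\theta(x)\chi(x)=\int e^{i\omega x}\varphi(\omega)d\omega$ with $|\varphi|\le N^C\psi_0$. The entries of $G[\varphi]$ differ from $K_\theta(x_j-x_l)$ by at most $n^{-3}$. Since $G[\varphi]$ is an integral of rank-one matrices, (13) gives

$$
\|\Sigma_*^{-1/2}G[\varphi]\Sigma_*^{-1/2}\|_F\le\operatorname{tr}\big(\Sigma_*^{-1}G[|\varphi|]\big)\le N^C.
$$

This holds both at $\theta$ and at the center. The change in the nugget contributes at most $CNn^{-1/2}\|\Sigma_*^{-1}\|_F\le CN$. Hence $\|A_\theta-I\|_F\le N^C=e^{CL}$ on the polydisc.

Together with (14), this verifies the hypotheses of Lemma A.3 with $H=L^3$. The probability that some $\theta\in S$ has both $B_n(\theta,\theta_0)\ge r$ and $l_n(\theta)\ge l_n(\theta_0)$ is therefore at most $L^Ce^{-r/4}$. Take $r$ to be a large multiple of $\log L$. $\square$

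*Proof of Theorem 3.2.* By Theorem 3.2 of Qaqish and Li (2025), all parameters are identifiable when $\theta_{10}<\theta_2$. Thus $\Theta_0=\{\theta_0\}$, and Theorem 3.1 gives consistency. If $\theta_8>1/2$ on $\Theta$, the spectral densities are uniformly bounded and decay exponentially. Then $\epsilon(M)=0$ for large $M$, and the rate follows from Theorem 3.1 and Lemma A.4.

For the lower bound, increase $\theta_1^2$, and hence $K_\theta(0)$, by $t>0$. This adds $tG[\varphi]$ to $\Sigma_{\theta_0}$, where $\varphi$ is a Gaussian density and $\varphi\le Cf_{\theta_0}$. Put $\Gamma=\Sigma_{\theta_0}^{-1/2}G[\varphi]\Sigma_{\theta_0}^{-1/2}$. Then $\|\Gamma\|_{op}\le C$, and $\operatorname{tr}\Gamma\le CL$ by (9). The Kullback–Leibler divergence is at most $t^2\|\Gamma\|_F^2/4\le Ct^2L$. For $t=cL^{-1/2}$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by at least $t/2$, with probability at least $1/4$, under one of the two parameters. $\square$

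### A.5 Proof of Theorem 3.5

Let $f_0=e^{-|\omega|}/2$, $\Sigma_0=G[f_0]+\tau^2I$, and $\xi=\Sigma_0^{-1/2}Y$. For a bounded even function $g$, put $\Gamma[g]=\Sigma_0^{-1/2}G[gf_0]\Sigma_0^{-1/2}$. Let $\mathcal R(g)$ be the log-likelihood ratio of the spectral density $(1+g)f_0$ to $f_0$. We have $\|\Gamma[g]\|_{op}\le\sup|g|$. By (9) with $\beta=1$, there is a constant $C_*$ such that

$$
\operatorname{tr}\Gamma[g]\le C_*L\int g\qquad\text{for }g\ge0. \tag{15}
$$

So a small fixed error at low frequencies costs only a small multiple of $L$. The next lemma shows that overfitting at high frequencies gains a definite multiple of $L$.

**Lemma A.7.** *Let $J=\lfloor L/10\rfloor$. There are $2^J$ even functions $g_\sigma$, supported in $\sqrt N\le|\omega|\le5\sqrt N$ and bounded in modulus by $1/16$, such that $P_0(\max_\sigma\mathcal R(g_\sigma)\ge L/6000)\to1$.*

*Proof.* Choose $J^3$ integers $k\in[\sqrt N,2\sqrt N]$ at least $N^{2/5}$ apart. The bands $I_k=\{\omega:||\omega|-2k|<N^{2/5}\}$ are disjoint. Under the probability density $\omega^{2k}f_0/(2k)!$, the variable $|\omega|$ has the Gamma$(2k+1)$ law. By Chebyshev's inequality, the mass outside $I_k$ is $O(N^{-3/10})$.

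Put $y_k=\Sigma_0^{1/2}d_k/\sqrt{(2k)!}$. Since $\eta_k/\sqrt{(2k)!}\le n^{-c}$, (7) shows that the Gram matrix of the $y_k$ is $I+O(N^{-3/20})$ entrywise. It also shows that, when $g$ is constant on $I_k$, the number $y_k^*\Gamma[g]y_k$ equals that constant up to $O(N^{-3/20})\sup|g|$.

Divide the bands into $J$ groups of $J^2$. For $t\in\mathbb R^J$, let $h_t$ equal $t_i$ on the $i$th group and zero elsewhere. Then

$$
\tfrac12J^2|t|^2\le\sum_k|y_k^*\Gamma[h_t]y_k|^2\le2\|\Gamma[h_t]\|_F^2.
$$

The matrices $\Gamma[h_t]$ thus form a space of dimension $J$. Let $\Gamma_1,\dots,\Gamma_J$ be an orthonormal basis of it. For $\sigma\in\{\pm1\}^J$, write $\Gamma_\sigma=\sum_i\sigma_i\Gamma_i=\Gamma[h_t]$ and put $g_\sigma=h_t/32$. Since $\|\Gamma_\sigma\|_F=\sqrt J$, we have $\|\Gamma_\sigma\|_{op}\le\sup|h_t|\le2/\sqrt J$.

Let $\Phi=\max_\sigma|\Gamma_\sigma\xi|$. Gaussian concentration gives $P_0(\Phi>\sqrt J+s)\le2^Je^{-Js^2/8}$. Hence $\mathbb E\Phi^2=O(J)$, and $\Phi^2\le2J$ with probability tending to one.

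Let $\Psi=\sum_i|\langle\Gamma_i\rangle|=\max_\sigma\langle\Gamma_\sigma\rangle$. We have $\mathbb E\langle\Gamma_i\rangle^2=2$ and $\mathbb E\langle\Gamma_i\rangle^4\le60$, so Hölder's inequality gives $\mathbb E\Psi\ge J/3$. Since $|\nabla\Psi|\le2\Phi$, the Gaussian Poincaré inequality gives $\operatorname{Var}\Psi=O(J)$. Hence $\Psi\ge J/4$ with probability tending to one.

On these two events, (4) gives $2\max_\sigma\mathcal R(g_\sigma)\ge\Psi/32-2\Phi^2/32^2\ge J/256$. $\square$

*Proof of Theorem 3.5.* Fix $0<\epsilon\le1/4$ with $9C_*\epsilon<1/6000$. For a rapidly increasing sequence $n_j$, let $N_j,L_j,J_j$ and the functions $g_{j,i}$, $1\le i\le2^{J_j}$, come from Lemma A.7. Put

$$
M_j=4^{J_j},\qquad t_{j,i}=1-i/M_j,\qquad s(z)=\Big(\frac{\sin\pi z}{\pi z}\Big)^8,
$$

$$
H_j(\theta,\omega)=\sum_is\big(M_j(\theta-t_{j,i})\big)g_{j,i}(\omega),\qquad f_\theta=f_0\Big(1+\epsilon\theta e^{-|\omega|}+\sum_jH_j(\theta,\omega)\Big).
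$$

The function $s$ vanishes at the nonzero integers. So $H_j$ vanishes at $\theta=0$ and $\theta=1$, and it equals $g_{j,i}$ at $\theta=t_{j,i}$. Choose the $n_j$ successively, so large that the following hold.

(a) $J_1\ge2$, $J_j>2J_{j-1}$, and $N_j>25N_{j-1}$. Then the $H_j$ have disjoint frequency supports, and each vanishes at all nodes $t_{j',i}$ with $j'<j$.

(b) $|\sum_{j'<j}H_{j'}(t_{j,i},\omega)|\le\frac\epsilon2e^{-|\omega|}$ for all $i$. This is possible because the sum has bounded frequency support and tends uniformly to zero as $\theta\to1$, while $1-t_{j,i}\le2^{-J_j}$.

(c) The function $\sup_{0\le\theta\le1/2}|H_j(\theta,\cdot)|$ has integral at most $\epsilon2^{-j}$. This is possible because the integral is at most $C\sqrt{N_j}\,2^{J_j}M_j^{-8}$, which tends to zero as $n_j\to\infty$.

*The family is regular holomorphic and identifiable.* For real $z$, $\sum_{i\in\mathbb Z}s(z+i)\le1$. Hence $f_0/2\le f_\theta\le2f_0$, which gives Condition 3 and, by dominated convergence, Condition 2. For complex $\theta$, use $|s(z)|\le e^{8\pi|\operatorname{Im}z|}$ and the fact that $M_j\le|\omega|^{1/2}$ on the support of $H_j$. These give

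$$
\Big|\sum_jH_j(\theta,\omega)\Big|\le\exp\big(C(1+|\operatorname{Im}\theta|)|\omega|^{1/2}\big).
$$

So $K_\theta(x)$ is holomorphic on $\mathbb C\times\{|\operatorname{Im}x|<1\}$. The values of $f_\theta$ near $\omega=0$ determine $\theta$, so the family is identifiable.

*The likelihood is large near $\theta=1$.* Let $n=n_j$. By (a) and (b), at $\theta=t_{j,i}$ we have $f_\theta=(1+g_{j,i}+h)f_0$ with $0\le h\le2\epsilon e^{-|\omega|}$. Adding $\Gamma[h]\succeq0$ to $I+\Gamma[g_{j,i}]\succeq I/2$ decreases the inverse and raises the log-determinant by at most $2\operatorname{tr}\Gamma[h]$. By (15) and Lemma A.7, with probability tending to one,

$$
\max_i\,l_n(t_{j,i})-l_n(0)\ge\big(\tfrac1{6000}-4C_*\epsilon\big)L_j.
$$

*The likelihood is smaller on $[0,1/2]$.* By (c), on this interval $|f_\theta/f_0-1|\le h^*$ for a fixed function $h^*\le1/2$ with $\int h^*\le3\epsilon$. Put $\Gamma^*=\Gamma[h^*]$. The covariance of $\xi$ under $\theta$ lies between $I-\Gamma^*$ and $I+\Gamma^*$. Hence, simultaneously for all $\theta\le1/2$,

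$$
2(l_n(\theta)-l_n(0))\le-\log\det(I-\Gamma^*)+\xi^\top\Gamma^*\xi\le3\operatorname{tr}\Gamma^*+\langle\Gamma^*\rangle\le9C_*\epsilon L_j+O_P(\sqrt{L_j}).
$$

With probability tending to one, the log-likelihood ratio is thus at most $5C_*\epsilon L_j$ on $[0,1/2]$. By the choice of $\epsilon$, $P_0(\widehat\theta_{n_j}>1/2)\to1$. Lemma A.4 gives $B_n(\theta,0)\ge cL$ for $\theta\ge1/2$, which proves the last assertion of the theorem.

*A consistent estimator exists.* In the notation of the proof of Lemma A.4, $|VY|^2/m\to2K_\theta(0)+2K_\theta(h)$ in probability. Indeed, $K_\theta(x)\to0$ as $|x|\to\infty$, so $\operatorname{Var}(|W|^2/m)\to0$. Hence $K_\theta(h)$ can be estimated consistently at every rational $h\in[-T,T]$. The map from $\theta$ to this sequence of values is continuous and injective on a compact set. A minimum-distance fit in a product metric is therefore consistent. $\square$

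### A.6 Proof of Theorem 3.6

For $j\ge1$, assign to the indices $k=4^j,4^j+1,4^j+2,4^j+3$ the four functions

$$
\rho_k(\theta)=\frac{\cos2\pi4^j\theta}{2\sqrt j},\quad\frac{\sin2\pi4^j\theta}{2\sqrt j},\quad\frac{\cos2\pi(4^j+1)\theta}{2\sqrt j},\quad\frac{\sin2\pi(4^j+1)\theta}{2\sqrt j}.
$$

Let $K_\theta(x)=\sum_ke^{-k^2}(1+\rho_k(\theta))\cos(kx^{(1)})$, where $x^{(1)}$ is the first coordinate of $x$, and let the nugget be known. This kernel is jointly entire.

Let $\theta\ne\theta'$ in $[0,1/2]$, and put $z=e^{2\pi i(\theta-\theta')}\ne1$. Then

$$
\sum_k(\rho_k(\theta)-\rho_k(\theta'))^2=\sum_j\frac{|z^{4^j}-1|^2+|z^{4^j+1}-1|^2}{4j}\ge\sum_j\frac{|z-1|^2}{8j}=\infty.
$$

By (2), the family is identifiable.

The process is determined by its rescaled Fourier coefficients. These are independent, with two $N(0,1+\rho_k(\theta))$ variables for each $k$. Let $P_*$ be their law when every $\rho_k$ is zero. For the first $m$ blocks of indices, the likelihood ratios at $\theta$ and $\theta'$ have inner product in $L^2(P_*)$ equal to

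$$
\prod_k\big(1-\rho_k(\theta)\rho_k(\theta')\big)^{-1}\asymp e^{S_m(\theta-\theta')},\qquad S_m(t)=\sum_{j\le m}\frac{\cos2\pi4^jt+\cos2\pi(4^j+1)t}{4j},
$$

with constants independent of $m$.

We have $\int_0^1e^{\pm S_m}\le C$. To see this, separate the two series by the Cauchy–Schwarz inequality and use $e^y\le(1+y)e^{y^2}$ for $|y|\le1/2$. The resulting Riesz products have integral one, because successive frequencies have ratio at least three.

Now draw $\theta$ uniformly from $[0,1/8]$ or from $[3/8,1/2]$. The likelihood ratios of the two mixtures are martingales, and the bound on $e^{S_m}$ shows that they are bounded in $L^2(P_*)$. Their inner product is bounded below, because $\mathbb Ee^{S_m}\ge1/\mathbb Ee^{-S_m}$, with expectations over $\theta,\theta'$ drawn independently from the two intervals. Their limits therefore have positive inner product, so the two mixtures are not mutually singular.

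The data are functions of the Fourier coefficients and independent noise. A consistent estimator would give tests between the two mixtures with errors tending to zero, which is impossible. $\square$
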